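# Bias, Empty Cells, and the Exponential Limit to the Accuracy of Barron Density Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Berlinet, Vajda, and van der Meulen proved consistency of the Barron estimator in expected φ-divergence for $t\phi(1/t)+\phi(t)=O(t^2)$, under moment conditions on the density. We give a necessary and sufficient condition, valid for every density and every convex φ that is doubling at zero, with arbitrary growth at infinity. Consistency holds for all admissible numbers of cells if and only if the bias and the contribution of empty cells vanish. Let $\theta=\limsup_{t\to\infty}t^{-1}\log^+\phi(t)$. If $\phi(0)<\infty$ and $\theta<1$, then suitable numbers of cells give expected consistency at $f$ if and only if $\phi(cf)$ is integrable for all $c>0$. For arbitrary φ, expected consistency is attainable at some density if and only if $\theta\le1$. Almost sure consistency in all φ-divergences is attainable exactly at the densities bounded away from zero and infinity. The last two results answer the open questions of the same authors.**

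***Index Terms*—Barron estimator, Csiszár divergences, empty cells, necessary and sufficient conditions for consistency.**

## I. INTRODUCTION

A histogram vanishes on its empty cells, so its information divergence from the true density can be infinite. Barron [1] removed this defect by adding one observation to each cell. Barron, Györfi, and van der Meulen [2] proved consistency of the resulting estimator in total variation and information divergence, and Györfi *et al.* [5] treated the $\chi^2$-divergence.

Berlinet, Vajda, and van der Meulen [4] passed to general φ-divergences. Their widest class consists of the functions with $t\phi(1/t)+\phi(t)=O(t^2)$. For these they proved expected consistency when $f\in L_{2\alpha}$, $1/f\in L_\beta$, and $1/\alpha+1/\beta<1$. They asked whether the estimator can be consistent in all φ-divergences, or all expected φ-divergences, at even one density. They also asked for which φ it is inconsistent in expectation at every density.

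Later papers optimized the estimator [10] and smoothed it [3], for the information and $\chi^2$-divergences. On finite alphabets, Kamath *et al.* [6] found the asymptotic minimax risk for smooth φ of subexponential growth, with a fixed alphabet and probabilities bounded away from zero. Mourtada [8] obtained sharp deviation bounds for the add-one rule in information divergence by controlling the underestimated frequencies. Shang [9] determined the expected information divergence of add-constant rules up to constant factors, by a formula involving the bias and the probabilities of empty cells. Thus the importance of these two quantities is known in particular cases.

We show that the two quantities decide consistency however fast φ grows at infinity, provided that φ is doubling at zero. The main step is to bound the cost of an underfilled cell by the cost of an *empty* cell in a *smaller* sample. This comparison needs no growth condition. From it we obtain the largest possible model for every φ with $\phi(0)<\infty$ and exponential rate below one. We also find the exact growth conditions, at both ends, for densities bounded away from zero and infinity, and we answer the questions of [4].

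## II. THE ESTIMATORS

Let $\nu$ be a nonatomic probability measure on the line, and let $\mathbb F_\nu$ be the set of probability densities with respect to $\nu$. The observations $X_1,X_2,\dots$ are independent with density $f\in\mathbb F_\nu$. Let $\mathcal P_m$ be the quantile partition into $m$ intervals of $\nu$-measure $1/m$. The distribution function of $\nu$ is one-to-one outside a null set and carries $\nu$ to the uniform law. We may therefore assume that $\nu$ is Lebesgue measure on $(0,1]$, with cells $((i-1)/m,i/m]$.

For integers $n\ge m\ge2$ put
$$k=n/m,\qquad s=k+1 .$$
For $x\in A\in\mathcal P_m$, let $N=N(x)$ be the number of $X_1,\dots,X_n$ in $A$, and put
$$z=z_m(x)=m\int_Af\,d\nu,\qquad p=z/m,\qquad \lambda=np=kz .$$
Thus $N$ is binomial with parameters $n,p$. The Barron estimate and its mean are
$$\hat f=\frac{N+1}{s},\qquad \bar f=\frac{\lambda+1}{s}. \tag{1}$$
Note that $1/s\le\hat f\le m$ and $\bar f\ge z/2$.

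A sequence $(m_n)$ is *admissible* if it is nondecreasing, $m_n\to\infty$, and $n/m_n\to\infty$. For $m=m_n$ we write $f_n^B,k_n,s_n$ for $\hat f,k,s$.

It is useful to be able to restrict the average cell count $k_n$. A *ceiling* is a nondecreasing function $K$ from the positive integers to $[1,\infty]$ with $K(m)\to\infty$. Let $\mathcal A(K)$ be the set of admissible sequences with $k_n\le K(m_n)$ for large $n$. We write $\lim_K$ for the joint limit as
$$m\to\infty,\qquad n/m\to\infty,\qquad n/m\le K(m).$$
The choice $K\equiv\infty$ gives all admissible sequences.

## III. THE DISTANCES

*Definition:* Let $\phi:(0,\infty)\to R$ be convex with $\phi(1)=0$, and put $\phi(0)=\lim_{t\downarrow0}\phi(t)$. For densities $f$ and $g>0$, the φ-divergence is
$$D_\phi(f,g)=\int\Phi(f,g)\,d\nu,\qquad \Phi(u,v)=v\,\phi(u/v).$$
The estimator is *consistent in φ-divergence* at $f$ if $D_\phi(f,f_n^B)\to0$ a.s. It is *consistent in expected φ-divergence* at $f$ if $ED_\phi(f,f_n^B)\to0$.

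Subtracting a multiple of $t-1$ does not change $D_\phi$, so we assume $\phi\ge0$. Write $\phi=\phi_++\phi_-$ with $\phi_+=\phi1_{[1,\infty)}$. Both parts are convex, and they define functions $\Phi_+$ and $\Phi_-$ that are convex in $v$. The function $\Phi_+$ is nondecreasing in $u$ and nonincreasing in $v$, and the opposite holds for $\Phi_-$.

Bounding φ by chords, as in [4, Lemmas 6 and 7], gives for each $T>1$ a constant $C_T$ such that
$$\Phi_+(u,v)\le C_T|u-v|\ \text{ if }u\le Tv,\qquad \Phi_-(u,v)\le C_T|u-v|\ \text{ if }v\le Tu. \tag{2}$$
If $\phi(0)<\infty$, then for all $u,v$
$$\Phi_-(u,v)\le\phi(0)|u-v|. \tag{3}$$

We call φ *doubling at zero* if $\phi(t/2)\le C(1+\phi(t))$ for some $C$ and all $0<t\le1$. The *exponential rate* of φ is
$$\theta=\limsup_{t\to\infty}\frac{\log^+\phi(t)}{t}\in[0,\infty].$$

*Example 1:* Every φ with $\phi(0)<\infty$ is doubling at zero. The $\chi^r$-divergences, given by $|t-1|^r$ with $r\ge1$, and the $I_a$-divergences of [4] of all real orders $a$ are doubling at zero and have $\theta=0$.

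*Example 2:* For $c>0$, the function $e^{c(t-1)}-1-c(t-1)$ has $\theta=c$. Its divergence $\int e^{c(f/g-1)}g\,d\nu-1$ measures an exponential moment of the likelihood ratio.

## IV. THE RESULTS

Define the *bias* and the *empty-cell term* by
$$B(m,n)=D_\phi(f,\bar f),\qquad V(m,n)=\frac1s\int\Big(1-\frac{z_m}{m}\Big)^n\phi_+(sf)\,d\nu .$$

*Theorem 1:* Let φ be doubling at zero, let $f\in\mathbb F_\nu$, and let $K$ be a ceiling. Then $ED_\phi(f,f_n^B)\to0$ for every sequence in $\mathcal A(K)$ if and only if
$$\lim\nolimits_K B(m,n)=0\quad\text{and}\quad\lim\nolimits_K V(m,n)=0. \tag{4}$$

Suppose that also $\phi(2t)=O(\phi(t))$ as $t\to\infty$. Then (1) gives $\Phi_+(f,1/s)\le C(\lambda+1)^q(f+\Phi_+(f,\bar f))$ for some $q$. Hence $V\le C(B+\int fe^{-\lambda/2}d\nu)$, and the bias alone decides. For faster growth $V$ cannot be omitted, as the proof of Theorem 3 shows.

Moment conditions follow from the criterion.

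*Corollary:* Let φ be doubling at zero. Let $\psi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with
$$\Phi(x,y)+e^{-\sigma y/2}\Phi_+(x,1/\sigma)\le\psi(x)+\psi(y)\qquad(x\ge0,\ y>0,\ \sigma\ge2). \tag{5}$$
If $\int\psi(f)\,d\nu<\infty$, then $ED_\phi(f,f_n^B)\to0$ for every admissible sequence.

*Example 3:* Let $t\phi(1/t)+\phi(t)=O(t^r)$ with $r>1$. Then φ is dominated by a multiple of $|t-1|+(t^r-1)^++(t^{1-r}-1)^+$, which is doubling at zero. For this majorant, the left side of (5) is at most $C(x+y+x^ry^{1-r}+y^rx^{1-r})$. By Young's inequality it suffices that, for some finite $\alpha,\beta>1$,
$$\int\big(f^{r\alpha}+f^{-(r-1)\beta}\big)d\nu<\infty,\qquad \frac1\alpha+\frac1\beta\le1 .$$
The case $r=2$ contains [4, Theorem 3].

*Example 4:* Let $\phi(0)<\infty$ and $\phi(t)=O(\exp t^\kappa)$ with $0<\kappa<1$. It suffices that, for some $\alpha,\beta>0$,
$$\int\big(\exp f^{\alpha}+\exp f^{-\beta}\big)d\nu<\infty,\qquad\frac1\alpha+\frac1\beta<\frac1\kappa-1 .$$
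Indeed, maximizing over $\sigma$ and using Young's inequality bounds the left side of (5) by
$$C(1+y)\exp\{C(x/y)^{\kappa/(1-\kappa)}\}\le C'(1+y)\exp\{(x^\alpha+y^{-\beta})/4\}.$$
Thus (5) holds with $\psi(x)$ a multiple of $\exp(\max\{x,x_0\}^\alpha)+\exp(x^{-\beta})$, which is convex for large $x_0$.

When the partitions may be chosen to suit $f$, negative moments are unnecessary.

*Theorem 2:* Let $\phi(0)<\infty$ and $\theta<1$. For $f\in\mathbb F_\nu$ the following are equivalent.

i) $\int\phi(cf)\,d\nu<\infty$ for all $c>0$.

ii) $ED_\phi(f,f_n^B)\to0$ for some admissible sequence.

iii) For some ceiling $K$, every sequence in $\mathcal A(K)$ gives consistency at $f$ both in φ-divergence and in expected φ-divergence.

Under i), expected consistency holds for every admissible sequence such that, for some $\gamma\in(\theta,1)$,
$$\frac1{s_n}\int_{\{z_{m_n}<\gamma f\}}\phi_+(s_nf)\,d\nu\to0. \tag{6}$$

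For the $\chi^r$-divergence, i) says simply that $f\in L_r(\nu)$. If $f$ is continuous and positive on $[0,1]$, the set in (6) is eventually empty, so all admissible sequences qualify. In general the sequence must depend on $f$.

*Example 5:* Let $\phi(t)=(t-1)^2$ and fix an admissible sequence. For $j\ge1$ choose $n=n_j$ with $m_n\ge2^{j+3}$ and $k_n\ge\exp4^j$. The cells contained in $(2^{-j-1},2^{-j}]$ have total measure at least $2^{-j-2}$. Put $f=2^j$ on a fraction $2^{-j}/k_n$ of each such cell. Put $f=0$ elsewhere in $(0,1/2]$, and spread the remaining mass uniformly on $(1/2,1]$. Then $f$ has all exponential moments. But $\bar f=2/s_n$ on the chosen cells, which gives $B(m_{n_j},n_j)\ge1/32$. By Jensen's inequality, expected consistency fails.

The remaining theorems concern arbitrary φ, with no doubling condition. Let
$$\mathbb F_{(\infty)}=\{f\in\mathbb F_\nu:\ \log f\in L_\infty(\nu)\},$$
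and consider the condition
$$\log^+\phi(1/t)=O(t\log t),\qquad t\to\infty. \tag{7}$$

*Theorem 3:* Expected consistency holds for every admissible sequence

i) at all $f\in\mathbb F_{(\infty)}$ if and only if $\theta=0$ and (7) holds;

ii) at $f\equiv1$ if and only if $\phi(t)=o(te^t)$ as $t\to\infty$ and (7) holds.

The last two theorems answer the questions of [4, Sec. VI], for every nonatomic $\nu$.

*Theorem 4:* If $\theta>1$, then $\limsup_nED_\phi(f,f_n^B)=\infty$ for every $f\in\mathbb F_\nu$ and every admissible sequence. If $\theta\le1$, then $ED_\phi(f,f_n^B)\to0$ for $f\equiv1$ and some admissible sequence.

In particular, consistency in all expected φ-divergences never occurs. The first assertion is the only place where we use the monotonicity of $(m_n)$.

*Theorem 5:* i) Let $f\in\mathbb F_{(\infty)}$ with $f\ge a>0$, and let $(m_n)$ be admissible with $\liminf k_n/\log n>1/a$. Then, with probability one, $D_\phi(f,f_n^B)\to0$ for all φ simultaneously.

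ii) Conversely, suppose that for an admissible sequence $D_\phi(f,f_n^B)\to0$ in probability for each φ. Then $f\in\mathbb F_{(\infty)}$ and $\liminf k_n/\log n\ge1$.

For $f\equiv1$ the two constants agree, and they give the classical coupon collector threshold.

## V. PROOFS OF THE RESULTS

Put $R(m,n)=ED_\phi(f,\hat f)$ and $\Delta(m,n)=E\|\hat f-f\|_1$. The quantities $R_\pm$ and $B_\pm$ are defined with $\phi_\pm$ in place of φ. Jensen's inequality and restriction to the event $N=0$ give, respectively,
$$R\ge B,\qquad R\ge V. \tag{8}$$

We use the standard bounds
$$P(N\ge j)\le(e\lambda/j)^j,\qquad P(N\le y)\le\tau^{-y}\big(1-(1-\tau)p\big)^n\le\tau^{-y}e^{-(1-\tau)\lambda} \tag{9}$$
for integers $j\ge1$ and $0<\tau<1$. We also use McDiarmid's inequality [7]: if changing one of $n$ independent observations changes $Z$ by at most $c$, then $P(Z>EZ+\varepsilon)\le\exp(-2\varepsilon^2/(nc^2))$.

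The first lemma is essentially known from [2].

*Lemma 1:* As $m\to\infty$, $\|z_m-f\|_1\to0$ and $\max_xp\to0$. As $m,k\to\infty$, $\Delta\to0$. For admissible sequences, $\|f_n^B-f\|_1\to0$ a.s.

*Proof:* Averaging over cells is an $L_1$-contraction, and it converges to the identity on continuous functions on $[0,1]$. This proves the first claim. The second follows from integrability of $f$. Since $E|N-\lambda|\le\sqrt\lambda$ and $\bar f-z=(1-z)/s$,
$$\Delta\le k^{-1/2}+2/s+\|z_m-f\|_1 .$$
The last claim follows from McDiarmid's inequality with $c=2/n$ and the Borel–Cantelli lemma. □

*Lemma 2:* The set $\mathcal A(K)$ is nonempty. A nonnegative function $F(m,n)$ tends to zero along every sequence in $\mathcal A(K)$ if and only if $\lim_KF=0$.

*Proof:* Take pairs $(m^{(j)},n^{(j)})$ such that $m^{(j)}$ and $k^{(j)}=n^{(j)}/m^{(j)}$ increase strictly to infinity, with $k^{(j)}\le K(m^{(j)})$. It suffices to find a member of $\mathcal A(K)$ passing through them. Put
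$$m_n=\min\{m^{(j+1)},\lceil n/k^{(j)}\rceil\},\qquad n^{(j)}\le n<n^{(j+1)} .$$
This sequence passes through the given pairs, is nondecreasing, and satisfies $k_n\ge k^{(j)}/2$. If $m_n=m^{(j+1)}$, then $k_n\le k^{(j+1)}\le K(m_n)$. Otherwise $k_n\le k^{(j)}\le K(m_n)$. □

The next two lemmas compare underfilled cells with empty ones.

*Lemma 3:* Let $j\ge0$ be an integer and $\sigma=s/(j+1)$. If $\sigma\ge2$ and $\sigma z\ge5$, then
$$P(N=j)\le2^{-j}(1-p)^{m(\sigma-1)} .$$

*Proof:* Put $u=\sigma z$. Then $np\le(j+1)u$ and $n-j=m(\sigma-1)+j(m\sigma-1)$. Moreover,
$$\frac{(j+1)^j}{j!}=\prod_{i=1}^j\Big(1+\frac1i\Big)^i\le e^j,\qquad(1-p)^{m\sigma-1}\le e^{1-u}.$$
Hence
$$P(N=j)\le\frac{(np)^j}{j!}(1-p)^{n-j}\le(ue^{2-u})^j(1-p)^{m(\sigma-1)},$$
and $ue^{2-u}\le5e^{-3}<1/2$. □

*Lemma 4:* Let $\max_xp\le1/2$, $2\le L\le s$, and $M\ge1$. Put
$$V_L^*=\max\{V(m,n'):\ m(L-1)\le n'\le n\}.$$
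There is an absolute constant $C_0$ such that, for every φ,
$$R_+\le B_++C_0V_L^*+\int_{\{f>M\}}\Phi_+(f,1/L)\,d\nu+C_{ML}\,\Delta. \tag{10}$$

*Proof:* For real $\sigma\in[L,s]$ put
$$W(\sigma)=\int(1-p)^{m(\sigma-1)}\Phi_+(f,1/\sigma)\,d\nu .$$
Round $m(\sigma-1)$ up to an integer $n'\le n$. This reduces the first factor by at most one half and does not reduce the second. Therefore
$$W(\sigma)\le2V_L^*. \tag{11}$$
We split $E\int\Phi_+(f,\hat f)\,d\nu$ into three parts.

1) *The part where $\hat f\ge1/L$.* Use monotonicity on $\{f>M\}$, and (2) with $T=ML$ on $\{f\le M\}$. This gives the last two terms of (10).

2) *The part where $\hat f<1/L$ and $\hat f\le z/5$.* If $N=j$, then $\hat f=1/\sigma_j$ with $\sigma_j=s/(j+1)\in(L,s]$ and $\sigma_jz\ge5$. By Lemma 3 and (11), this part is at most
$$\sum_{j:\,\sigma_j>L}2^{-j}W(\sigma_j)\le4V_L^* .$$

3) *The part where $z/5<\hat f<1/L$.* Put $w=\max\{z/5,1/s\}$, so that $w\le\bar f$. In this part $w\le\hat f$ and $w<1/L$. We claim that, at each point,
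$$E\big[\Phi_+(f,\hat f)1_{\{\hat f\ge w\}}\big]\le\Phi_+(f,\bar f)+\frac{2}{\sqrt{\lambda+1}}\,\Phi_+(f,w). \tag{12}$$
For $\lambda\le1$ this follows from monotonicity. For $\lambda>1$ we have $w\le\bar f/2$. Convexity and monotonicity then give, for all $v\ge w$,
$$\Phi_+(f,v)\le\Phi_+(f,\bar f)+\frac{2|v-\bar f|}{\bar f}\,\Phi_+(f,w).$$
Since $E|\hat f-\bar f|/\bar f\le\sqrt\lambda/(\lambda+1)$, (12) follows.

Partition $\{w<1/L\}$ into the sets
$$S_i=\{w<1/L,\ 2^i\le sw<2^{i+1}\},\qquad i\ge0,$$
and put $\tau_i=2^{-i}s$. If $S_i$ is nonempty, then $L<\tau_i\le s$. On $S_i$ we have
$$w\ge1/\tau_i,\qquad\lambda+1\ge sw\ge2^i,\qquad\tau_iz\le5\tau_iw<10 .$$
As $1-p\ge e^{-2p}$, the last inequality gives $(1-p)^{m(\tau_i-1)}\ge e^{-20}$. Consequently,
$$\int_{S_i}\frac{2\,\Phi_+(f,w)}{\sqrt{\lambda+1}}\,d\nu\le2^{1-i/2}e^{20}W(\tau_i).$$
By (11) and (12), the third part is at most $B_++14e^{20}V_L^*$. □

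The next two lemmas deal with overfilled cells.

*Lemma 5:* If φ is doubling at zero, then $R_-\le C(B_-+\sqrt\Delta)$, where $C$ depends only on φ.

*Proof:* The function $h=1+\phi_-$ is nonincreasing, and $h(t/2)\le2^qh(t)$ for some $q\ge0$ and all $t\geq 0$. Hence $h(t/\rho)\le(2\rho)^qh(t)$ for $\rho\ge1$. Taking $\rho=\max\{1,\hat f/\bar f\}$, we obtain
$$\Phi_-(f,\hat f)\le2^q\rho^{q+1}\big(\Phi_-(f,\bar f)+\bar f\big). \tag{13}$$
We have $\rho\le1+N/(\lambda+1)$ and
$$Ee^{N/(\lambda+1)}\le\exp\{\lambda(e^{1/(\lambda+1)}-1)\}\le e^{e-1}.$$
Thus each moment of $\rho$ is bounded uniformly in $x,m,n$.

Let $H=\{\hat f>2f\}$. By (2), its complement contributes at most $C\Delta$ to $R_-$. On $H$, apply (13) and the Cauchy–Schwarz inequality for the probability measure $\bar f\,d\nu\,dP$. The contribution of $H$ is at most
$$CB_-+C\Big(E\int\bar f\,1_H\,d\nu\Big)^{1/2}.$$
Finally, $\bar f1_H\le|\bar f-f|+|\hat f-f|$ and $\|\bar f-f\|_1\le\Delta\le2$. □

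*Lemma 6:* If $f\in\mathbb F_{(\infty)}$ and (7) holds, then $R_-\to0$ as $m,k\to\infty$.

*Proof:* Let $0<a\le f\le b$. By (7), there are $c>0$ and $v_0\ge(eb)^2$ such that $\Phi_-(a,v)\le v^{cv}$ for $v\ge v_0$. By (2), the part where $\hat f\le v_0$ is $O(\Delta)$.

If $v=(j+1)/s>v_0$, then $j\ge kv$, and (9) gives $P(N=j)\le(eb/v)^j\le v^{-j/2}$. For $k\ge4c$ we also have $v^{cv}\le v^{j/4}$. The remaining part is therefore at most $\sum_{j\ge k}e^{-j/4}$. □

*Proof of Theorem 1:* Necessity follows from (8) and Lemma 2.

Assume (4). Lemmas 1 and 5 give $\lim_KR_-=0$. Also, $V$ is finite at pairs with $\max p\le1/2$ and arbitrarily large $s$. Hence $\int\Phi_+(f,1/L)\,d\nu<\infty$ for every $L$.

Let $\varepsilon>0$. By (4), there is $L\ge2$ such that $V_L^*\le\varepsilon$ whenever $m$ is large and $L-1\le k\le K(m)$. Choose $M$ so that the integral in (10) is at most $\varepsilon$. Then $\limsup_KR_+\le(C_0+1)\varepsilon$. □

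*Proof of the Corollary:* By Jensen's inequality, $\psi(1)<\infty$ and $\psi(z_m)\le E_\nu(\psi(f)\mid\mathcal P_m)$. Thus the functions $U_m=\psi(f)+\psi(z_m)$ are uniformly integrable. Taking $y=1$ in (5) gives $\int\phi(f)\,d\nu<\infty$. In particular, $f>0$ a.e. if $\phi(0)=\infty$.

On $\{z_m=0\}$ we have $f=0$ a.e., and we put $\Phi(0,0)=0$. By convexity and (5),
$$B\le\int\Phi(f,z_m)\,d\nu+\frac1s\int\phi(f)\,d\nu,\qquad V\le\int_{\{f>0\}}e^{-(s/2-1)z_m}U_m\,d\nu .$$
Both $\Phi(f,z_m)$ and the last integrand are bounded by $U_m$ and tend to zero in measure. Hence (4) holds with $K\equiv\infty$. □

*Proof of Theorem 2:* Lemma 2 shows that iii) implies ii). Under ii), $V(m_n,n)$ is eventually finite by (8). Since $s_n\to\infty$, $\max p\to0$, and $\phi_-$ is bounded, i) follows.

Assume i), fix $\theta<\theta'<\gamma<1$, and put
$$T(m,\sigma)=\int_{\{z_m<\gamma f\}}\Phi_+(f,1/\sigma)\,d\nu .$$
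This is nondecreasing in $\sigma$, and (6) says that $T(m_n,s_n)\to0$.

We have $\phi_+(t)\le Ce^{\theta't}$. Let $L\ge2$ satisfy $\gamma(L-1)\ge\theta'L$. On $\{z\ge\gamma f\}$, for $\sigma\ge L$,
$$e^{-(\sigma-1)z}\Phi_+(f,1/\sigma)\le C/L,\qquad f\le2\bar f/\gamma .$$
Therefore
$$V_L^*\le T(m,s)+C/L,\qquad B_+\le T(m,s)+C_{2/\gamma}\Delta .$$
Under (6), insert these bounds in (10) and let $n$, then $M$, then $L$ tend to infinity. This gives $R_+\to0$, and (3) gives $R_-\to0$. The last assertion of the theorem is proved.

We now construct the ceiling. Lemma 1 gives $\nu(z_m<\gamma f)\to0$, so $T(m,\sigma)\to0$ for fixed $\sigma$. For each integer $l\ge1$ choose $M_l$ with
$$\int_{\{f>M_l\}}\Phi_+\big(f,1/(l+1)\big)\,d\nu\le1/l .$$
Choose strictly increasing integers $r_l\ge l^4$ such that, for $m\ge r_l$,
$$T(m,l+1)\le1/l,\qquad\Phi_+\big(M_l,1/(l+1)\big)\le m^{1/8}.$$
Put $K(m)=l$ for $r_l\le m<r_{l+1}$, and $K(m)=1$ for $m<r_1$. Every sequence in $\mathcal A(K)$ satisfies (6).

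For such a sequence and large $n$, put $l=K(m_n)$ and $Z_n=\int_{\{f\le M_l\}}\Phi_+(f,f_n^B)\,d\nu$. Then $EZ_n\to0$ and
$$D_\phi(f,f_n^B)\le Z_n+1/l+\phi(0)\|f_n^B-f\|_1 .$$
Changing one observation affects at most two cells, so it changes $Z_n$ by at most $2m_n^{-7/8}$. Also $n\le lm_n\le m_n^{5/4}$. McDiarmid's inequality gives
$$P(Z_n>EZ_n+\varepsilon)\le\exp(-\varepsilon^2n^{2/5}/2).$$
These bounds are summable, and iii) follows with Lemma 1. □

*Proof of Theorem 3:* For sufficiency, let $0<a\le f\le b$. Then $B_+\to0$ by (2), and $V\le e^{-ak}\phi_+(bs)/s$. The latter tends to zero if $\theta=0$, or if $a=b=1$ and $\phi(t)=o(te^t)$. Apply Theorem 1 to $\phi_+$ and Lemma 6 to $\phi_-$.

For necessity, first take $f\equiv1$. By Lemma 2, $R\to0$ as $m,k\to\infty$. Hence $\limsup_mR(m,km)\le1$ for some integer $k\ge1$. For this $k$, the law of $N$ tends to the Poisson law with mean $k$ as $m\to\infty$. Given $t\ge1$, put $j=\lfloor(k+1)t\rfloor$. Then
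$$1\ge e^{-k}\frac{k^j}{j!}\,\Phi_-\Big(1,\frac{j+1}{k+1}\Big)\ge e^{-k}j^{-j}\,t\,\phi(1/t),$$
which proves (7). Next, for every real $y\ge1$,
$$\lim_{m\to\infty}V(m,\lceil ym\rceil)=e^{-y}\frac{\phi(y+1)}{y+1}.$$
By (8), this tends to zero as $y\to\infty$. Thus $\phi(t)=o(te^t)$.

It remains to exclude $\theta>0$ in i). Choose $0<\theta'<\theta$ and then $\varepsilon\in(0,1)$ so that $b=1/2+1/(2\varepsilon)$ satisfies $\theta'b>2$. Let $f=b$ on $(0,\varepsilon]$ and $f=1/2$ elsewhere.

For $i\ge1$ and $m=\lfloor i/\varepsilon\rfloor+1$, the cell $(i/m,(i+1)/m]$ meets $(0,\varepsilon]$ in a set of measure $\delta_m\in(0,\varepsilon/m]$. On this cell $z\le1$, so
$$V(m,n)\ge\delta_m\,e^{-2s}\phi(bs)/s .$$
Take $t_j\to\infty$ with $\phi(t_j)\ge e^{\theta't_j}$, and choose $n$ with $t_j\le bs\le t_j+b$. This shows that $V(m,n)$ is unbounded as $n\to\infty$, for each of these infinitely many $m$. By (8) and Lemma 2, some admissible sequence is inconsistent. Note that $B\to0$ in this example, by (2). □

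*Proof of Theorem 4:* Let $\theta>1$. Choose $\delta>0$ with $1+4\delta<\theta$, and $t_j\to\infty$ with $\phi(t_j)\ge e^{(1+4\delta)t_j}$. There is $c>0$ such that $S=\{c\le f\le(1+\delta)c\}$ has positive measure.

By Lemma 1, for large $m$ the set $S\cap\{z_m\le(1+2\delta)c\}$ has measure at least $\nu(S)/2$. For large $m$ we also have $(1-p)^n\ge e^{-(1+3\delta)cs}$ on this set.

Since $(m_n)$ is nondecreasing, $s_{n+1}-s_n\le1$. Hence there are $n_j\to\infty$ with $t_j\le cs_{n_j}\le t_j+c$ for large $j$. It follows that
$$V(m_{n_j},n_j)\ge\frac{c\,\nu(S)}{2(t_j+c)}\exp\{\delta t_j-(1+3\delta)c\}\to\infty .$$
By (8), the first assertion follows.

Now let $\theta\le1$ and $f\equiv1$, and fix $m\ge2$. Since $-m\log(1-1/m)>1$, we can choose first $\tau$ and then $\varepsilon$ so small that (9) gives
$$P(\hat f<\varepsilon)\le\tau^{-\varepsilon s}\big(1-(1-\tau)/m\big)^{m(s-1)}=O(e^{-cs})$$
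with some $c>1$. On this event $\Phi(1,\hat f)\le\phi(s)/s$, so its contribution vanishes as $n\to\infty$. Off this event $\varepsilon\le\hat f\le m$, and (2) bounds the contribution by a multiple of $E|\hat f-1|\le k^{-1/2}$.

Thus $R(m,n)\to0$ for each fixed $m$. Choose strictly increasing integers $r_m\ge m^2$ with $R(m,n)\le1/m$ for $n\ge r_m$, and put $m_n=m$ for $r_m\le n<r_{m+1}$. □

*Proof of Theorem 5:* i) By (2) and Lemma 1, it suffices to show that a.s. $f_n^B$ eventually lies between two positive constants. Let $f\le b$. Eventually $k_n\ge\log n$, so (9) gives $P(N\ge e^2bk_n)\le n^{-7}$. Summing over cells and over $n$ proves the upper bound.

For the lower bound, choose $c>1/a$ and $\delta\in(0,1)$ with $k_n\ge(1+\delta)^3c\log n$ for large $n$. Put
$$n_j=\lceil(1+\delta)^j\rceil,\qquad\ell_j=c\,(\log n_j)/n_j .$$
Consider the test intervals $(i\delta\ell_j,\,i\delta\ell_j+\ell_j]\subset(0,1]$, $i=0,1,\dots$. For large $j$ there are at most $n_j$ of them. By (9), the probability that a given one contains at most $\varepsilon\log n_j$ of the first $n_j$ observations is at most
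$$n_j^{\,\varepsilon\log(1/\tau)-(1-\tau)ac}.$$
For suitable $\tau,\varepsilon>0$ the exponent is less than $-1$. Since $n_j$ grows geometrically, a.s. no test interval has so few observations once $j$ is large.

Let $n_j\le n<n_{j+1}$ with $j$ large. Then $n\le(1+\delta)^2n_j$, so each cell has length at least $(1+\delta)\ell_j$. It therefore contains at least $1/(4m_n\ell_j)$ disjoint test intervals. Hence $N\ge\varepsilon k_n/(16c)$ in every cell.

ii) If $f$ is essentially unbounded, put
$$\phi(t)=|t-1|+\sum_{j\ge1}\frac{(t-j)^+}{\nu(f>j(j+1))}.$$
Each term with $j\ge m$ contributes at least one to $\int\phi_+(f/m)\,d\nu$. As $\hat f\le m$, we always have $D_\phi(f,\hat f)=\infty$.

If $1/f$ is essentially unbounded, put
$$\phi(t)=|t-1|+\sum_{j\ge1}\frac{2j\,(1/j-t)^+}{\nu(f<1/(2j^2))}.$$
Each term with $j\ge s$ contributes at least one to $\int\phi_-(sf)\,d\nu$. As $\hat f\ge1/s$, again $D_\phi(f,\hat f)=\infty$. Both functions are finite and convex on $(0,\infty)$. Thus $f\in\mathbb F_{(\infty)}$, say $f\ge a>0$.

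Finally, suppose that $k_n\le(1-\varepsilon)\log n$ along a subsequence, and let $Y_n$ be the number of empty cells. Along this subsequence, Jensen's inequality gives
$$EY_n\ge m_n(1-1/m_n)^n\ge m_ne^{-k_n-k_n/m_n}\to\infty .$$
The events that two distinct cells are empty are negatively correlated, since $1-p-p'\le(1-p)(1-p')$. Hence $\operatorname{Var}Y_n\le EY_n$ and $P(Y_n\ge1)\to1$.

Pass to a further subsequence $(n_j)$ with $as_{n_j}\ge j+1$, and put
$$\phi(t)=|t-1|+\sum_{j\ge1}m_{n_j}s_{n_j}(t-j)^+ .$$
For $n=n_j$, a single empty cell gives $D_\phi(f,f_n^B)\ge\phi_+(as_n)/(m_ns_n)\ge1$. This contradicts convergence in probability. □

## VI. CONCLUSIONS

The quadratic growth restriction of [4] is not intrinsic to the Barron estimator. Expected consistency is attainable at some density exactly when $\theta\le1$, and the obstruction is the probability of an empty cell. For φ doubling at zero, the bias and the empty-cell term characterize expected consistency along all admissible sequences, density by density. For $\phi(0)<\infty$ and $\theta<1$, integrability of all the functions $\phi(cf)$ characterizes the existence of a consistent sequence. Almost sure consistency has no growth barrier on $\mathbb F_{(\infty)}$ when $n/(m_n\log n)\to\infty$.

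Three questions remain open. We have no analogue of Theorem 1 for general densities when φ is not doubling at zero. For $\theta=1$ we have not described all densities that admit a consistent sequence. We also have no necessary and sufficient condition for almost sure consistency in a single prescribed φ-divergence.
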